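\documentclass{amsart}

\usepackage{amsmath,amssymb,bm,stmaryrd}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Hdiv}{\bm{H}(\operatorname{div})}
\newcommand{\T}{\mathcal{T}}
\newcommand{\kk}{\kappa}
\newcommand{\khat}{\widehat{\kappa}}
\newcommand{\nn}{\bm{n}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ww}{\bm{w}}
\newcommand{\bb}{\bm{b}}
\newcommand{\mm}{\bm{m}}
\newcommand{\rr}{\bm{r}}
\newcommand{\VV}{\bm{V}}
\newcommand{\WW}{\bm{W}}
\newcommand{\Vh}{\bm{V}_h}
\newcommand{\Wh}{\bm{W}_h}
\newcommand{\Vhat}{\widehat{\bm{V}}_h}
\newcommand{\Qhat}{\widehat{Q}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\jump}[1]{\llbracket #1 \rrbracket}
\newcommand{\iii}{\vert\kern-0.25ex\vert\kern-0.25ex\vert}
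\newcommand{\dg}[1]{\iii #1 \iii}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\title[Vertex patch preconditioning in $\Hdiv$]{A short analysis of vertex patch preconditioning for interior penalty discretizations in $\Hdiv$ on quadrilateral meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Pazner's condition number bound for the vertex patch preconditioner applied to the interior penalty method in $\Hdiv$.
The setting is that of Raviart--Thomas elements of degree $p \geq 2$ on conforming, shape-regular meshes of straight-sided quadrilaterals in the plane, with penalty parameter $\eta$ above a fixed stability threshold.
The bound is independent of the mesh size $h$, and on meshes of parallelograms it is also independent of $p$ and $\eta$.
The stable decomposition is built from one known averaging operator on an interval, and is estimated using only the Minkowski, trace, and Poincar\'e inequalities.
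A supplementary argument strengthens the theorem: in the same setting, independence of $p$ and $\eta$ holds for non-affine elements as well.
We also recover Pazner's bounds for the fictitious and auxiliary space preconditioners.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the conditioning of Schwarz preconditioners for the interior penalty discontinuous Galerkin (DG) vector Laplacian on Raviart--Thomas spaces.
This operator is the velocity block of exactly divergence-free methods for incompressible flow \cite{CKS}.
At high order, one would like to precondition it uniformly in the mesh size $h$, the polynomial degree $p$, and the penalty parameter $\eta$.

Degree-independent bounds for vertex patch methods go back to Pavarino \cite{Pavarino}, who treated conforming tensor-product elements using Gauss--Lobatto interpolation.
Decompositions based on averaging operators were developed in \cite{SMPZ,FW,KMR}.
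For Schwarz methods for high-order DG discretizations, see \cite{AH,ASVZ,BF} and the recent work of Li and Zheng \cite{LZ,LZ2}.
The Raviart--Thomas case was analyzed in two dimensions by Pazner \cite{Pazner}.
His Theorem~1 states that vertex patches and a bilinear coarse space give a condition number bounded independently of $h$, and also of $p$ and $\eta$ if all elements are affine.
On other meshes his bound is $\mathcal{O}(\eta p^2)$.
The argument combines Oswald averaging, an inverse trace inequality, eigenvalue estimates for the DG operator, and stability and error estimates for Gauss--Lobatto interpolation.

Here we prove that theorem, including the $\mathcal{O}(\eta p^2)$ bound, without any of those four tools.
Multiplying by a hat function raises the polynomial degree, and the interpolation that lowers it again disturbs the jumps.
We localize instead by means of the operator
\begin{equation}
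   \label{eq:H}
   (Hu)(x) = \int_0^1 \big( u(tx) - x\,u(t) \big)\,dt .
\end{equation}
Like multiplication by $1-x$, it keeps the value at $0$ and produces the value zero at $1$.
It also preserves polynomials of degree at most $k$, for every $k \geq 1$ at once.
It can therefore be applied to both components of a Raviart--Thomas field, and it commutes with any constant Piola transformation.

The operator \eqref{eq:H} is not ours.
It is the one-interval form of the vertex operator in the bubble transform of Falk and Winther \cite[(2.1)]{FW}, and it is the lowest-order endpoint transform of Li and Zheng \cite[Section 3]{LZ}.
The latter work is the closest to ours in method.
For scalar tensor-product spaces, it uses products of these operators, their compatibility with traces and jumps, and comparison of element averages along chains of elements, all of which appear below.
Its decomposition has a component for every mesh entity, and discontinuous functions are first corrected to conforming ones.
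We pass directly to four vertex components per element (as is done for conforming scalar spaces in \cite[Theorem 3.1]{LZ2}), conjugate with the Piola transformation, and never form a high-order conforming function.

Pazner's computations suggest that the factor $\eta p^2$ is pessimistic \cite[Remark 3]{Pazner}.
We show that it can be removed on every conforming, shape-regular mesh of straight-sided quadrilaterals, which to our knowledge is new.
All results are two-dimensional, and assume that $p \geq 2$ and that $\eta$ exceeds a threshold depending only on shape regularity.

Section~\ref{sec:discretization} describes the discretization, and Section~\ref{sec:preconditioning} contains the complete proof of the main theorem.
Section~\ref{sec:lobatto}, on which that proof does not depend, gives the improvement for non-affine elements and treats the other two preconditioners of \cite{Pazner}.
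Section~\ref{sec:conclusions} concludes.

\section{Model Problem and Discretization}
\label{sec:discretization}

We consider $-\Delta \uu = \bm f$ in a Lipschitz polygon $\Omega \subset \mathbb{R}^2$, with $\uu = 0$ on $\partial\Omega$.
Let $\T$ be a conforming mesh with vertices $z_1, \dots, z_K$.
Each element $\kk$, of diameter $h_\kk$, is the image of $\khat = [0,1]^2$ under a bilinear bijection $T_\kk$ with Jacobian matrix $J$.
We assume shape regularity: $|J| \leq \gamma h_\kk$ and $\det J \geq h_\kk^2/\gamma$ on $\khat$, for a fixed $\gamma$.
The sides of $\kk$ then have lengths comparable to $h_\kk$, and a bounded number of elements meet at each vertex.
Functions on $\kk$ are identified with their compositions with $T_\kk$, and the word \emph{polynomial} refers to the reference coordinates $(x,y)$.

Let $\QQ_k$ be the univariate polynomials of degree at most $k$, and let $\QQ_{k,l} = \QQ_k \otimes \QQ_l$.
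The columns $J_1 = J_1(y)$ and $J_2 = J_2(x)$ of $J$ are affine functions of one variable.
The Piola transformation and its inverse are
\[
   \vv = \PP \hat\vv = \frac{\hat v_1 J_1 + \hat v_2 J_2}{\det J},
   \qquad
   \hat\vv = \PP^{-1} \vv = \big( \det(\vv, J_2),\ \det(J_1, \vv) \big).
\]
On a side $e$ with outward normal $\nn$ and reference normal $\hat\nn$, they satisfy
\begin{equation}
   \label{eq:flux}
   |e|\, \vv \cdot \nn = \hat\vv \cdot \hat\nn .
\end{equation}
For $p \geq 2$, the local Raviart--Thomas space is $\VV(\kk) = \PP(\QQ_{p,p-1} \times \QQ_{p-1,p})$.
The formulas for $\PP^{-1}$ and $\PP$ show that
\begin{equation}
   \label{eq:inclusions}
   [\QQ_{p-1,p-1}]^2 \subseteq \VV(\kk) \subseteq (\det J)^{-1} [\QQ_{p,p}]^2 .
\end{equation}
The global space $\Vh$ consists of the fields that belong to $\VV(\kk)$ on each element and have continuous normal components.

On an edge between $\kk^+$ and $\kk^-$, let $\jump{\vv} = (\vv^+ - \vv^-) \otimes \nn^+$, and let $\{\cdot\}$ be the mean of the two traces.
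On a boundary edge we set $\vv^- = 0$, and $\{\cdot\}$ is the single trace.
The interior penalty form is
\[
   a(\uu, \vv) = (\nabla_h \uu, \nabla_h \vv)
      - \langle \jump{\uu}, \{\nabla_h \vv\} \rangle
      - \langle \{\nabla_h \uu\}, \jump{\vv} \rangle
      + \langle \alpha \jump{\uu}, \jump{\vv} \rangle .
\]
Here $\nabla_h$ is the elementwise gradient, $\langle\cdot\,,\cdot\rangle$ is the $L^2$ inner product on the union $\Gamma$ of all edges, and $\alpha|_e = \eta p^2/|e|$.
Any comparable length may be used in place of $|e|$.

\begin{rem}[Notation]
The constants in $\lesssim$ and $\approx$ depend only on $\gamma$ and, for inexact solvers, on the constants in \eqref{eq:B} below.
In particular, they do not depend on $h$, $p$, or $\eta$.
We write $\|\cdot\|_{k,D}$ and $|\cdot|_{k,D}$ for the norm and seminorm of $H^k(D)$, and omit $D$ when it is clear.
\end{rem}

\subsection{Mesh-dependent norms}

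For piecewise $H^1$ fields, define
\[
   \dg{\vv}^2 = \|\nabla_h \vv\|_0^2 + \|\alpha^{1/2} \jump{\vv}\|_{0,\Gamma}^2,
   \qquad
   \|\vv\|_{*,\kk} = \|\vv \circ T_\kk\|_{1,\khat},
   \qquad
   \|\vv\|_*^2 = \sum_{\kk \in \T} \|\vv\|_{*,\kk}^2 .
\]
The stability of the discretization is standard (cf.~\cite{AH}).
We include the argument because our fields are rational.

\begin{lem}
\label{lem:coercive}
There is $\eta_0 = \eta_0(\gamma) > 0$ such that $a(\vv,\vv) \approx \dg{\vv}^2$ whenever $\eta \geq \eta_0$ and $\vv$ belongs to $(\det J)^{-1}[\QQ_{p+1,p+1}]^2$ on each element.
\end{lem}
\begin{proof}
The reference gradient of $\vv$, multiplied by $(\det J)^2 \approx h_\kk^4$, has entries in $\QQ_{p+2,p+2}$.
The inequality $\|f\|_{0,\partial\khat} \lesssim k \|f\|_{0,\khat}$ for $f \in \QQ_{k,k}$, $k \geq 1$ (see \cite{Schwab}), thus gives $\|\nabla\vv\|_{0,\partial\kk}^2 \lesssim p^2 h_\kk^{-1} \|\nabla\vv\|_{0,\kk}^2$.
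By Cauchy--Schwarz, $\big| a(\vv,\vv) - \dg{\vv}^2 \big| \lesssim \eta^{-1/2} \dg{\vv}^2$.
\end{proof}

From now on, $\eta \geq \eta_0$.
The matrix $h_\kk J/\det J$ and its inverse are uniformly bounded on $\khat$, together with their first derivatives.
This fact, a change of variables, and the trace theorem on $\khat$ give
\begin{equation}
   \label{eq:scaling}
   \|\PP\hat\vv\|_{*,\kk} \approx h_\kk^{-1} \|\hat\vv\|_{1,\khat},
   \qquad
   \|\nabla\vv\|_{0,\kk} \approx |\vv|_{1,\khat},
   \qquad
   h_\kk^{-1} \|\vv\|_{0,\partial\kk}^2 \lesssim \|\vv\|_{*,\kk}^2 .
\end{equation}
Consequently, every piecewise $H^1$ field satisfies
\begin{equation}
   \label{eq:crude}
   \|\nabla_h \vv\|_0 \lesssim \|\vv\|_*,
   \qquad
   \dg{\vv}^2 \lesssim \eta p^2 \|\vv\|_*^2 .
\end{equation}

\section{Preconditioning}
\label{sec:preconditioning}

\subsection{Subspace correction}

The coarse space $\VV_0$ consists of the continuous piecewise bilinear fields, and lies in $\Vh$ by \eqref{eq:inclusions}.
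For $1 \leq i \leq K$, the patch space $\VV_i$ consists of the fields in $\Vh$ that vanish on all elements not containing $z_i$.
Define $A : \Vh \to \Vh$ by $(A\uu,\vv) = a(\uu,\vv)$, and let $Q_i$ be the $L^2$ projection onto $\VV_i$.
The preconditioner is
\begin{equation}
   \label{eq:B}
   B = \sum_{i=0}^K B_i Q_i,
   \qquad\text{where}\quad
   (B_i^{-1}\vv,\vv) \approx a(\vv,\vv) \quad\text{for all $\vv \in \VV_i$},
\end{equation}
and the subspace solvers $B_i : \VV_i \to \VV_i$, exact or inexact, are symmetric and positive definite.
As usual, it suffices to find a stable decomposition.

\begin{lem}
\label{lem:schwarz}
If every $\vv \in \Vh$ can be written as $\vv = \sum_{i=0}^K \vv_i$ with $\vv_i \in \VV_i$ and $\sum_{i=0}^K \dg{\vv_i}^2 \leq C_0 \dg{\vv}^2$, then $\cond(BA) \lesssim C_0$.
\end{lem}
\begin{proof}
The additive Schwarz identity \cite[Lemma 2.4]{XZ} states that $(B^{-1}\vv,\vv)$ is the minimum of $\sum_i (B_i^{-1}\vv_i,\vv_i)$ over all decompositions of $\vv$.
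By Lemma~\ref{lem:coercive}, this sum is equivalent to $\sum_i \dg{\vv_i}^2$.
At most seven of the $\vv_i$ are nonzero on the elements adjacent to a given edge, so every decomposition satisfies $\dg{\vv}^2 \leq 7 \sum_i \dg{\vv_i}^2$.
Hence $a(\vv,\vv) \lesssim (B^{-1}\vv,\vv) \lesssim C_0\, a(\vv,\vv)$.
\end{proof}

\subsection{A degree-preserving partition of unity}

With $H$ given by \eqref{eq:H} and the reflection $(\rho u)(x) = u(1-x)$, define two operators on polynomials on $[0,1]$ by
\[
   \Phi_0 = \tfrac12 (I + H - \rho H \rho),
   \qquad
   \Phi_1 = I - \Phi_0 = \rho\, \Phi_0\, \rho .
\]

\begin{lem}
\label{lem:1d}
For $\sigma \in \{0,1\}$, the operator $\Phi_\sigma$ maps $\QQ_k$ into itself for every $k \geq 1$, is bounded in the $L^2$ and $H^1$ norms by absolute constants, and satisfies
\[
   (\Phi_\sigma u)(\sigma) = u(\sigma), \qquad (\Phi_\sigma u)(1-\sigma) = 0 .
\]
\end{lem}
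\begin{proof}
From \eqref{eq:H} we read off $H\QQ_k \subseteq \QQ_k$, $(Hu)(0) = u(0)$, and $(Hu)(1) = 0$.
These give the algebraic claims.
Since $\|u(t\,\cdot)\|_0 \leq t^{-1/2}\|u\|_0$, Minkowski's inequality gives $\|Hu\|_0 \leq 3\|u\|_0$ and $\|(Hu)'\|_0 \leq \frac23 \|u'\|_0 + \|u\|_0$.
\end{proof}

For a piecewise polynomial $u$, not necessarily continuous, set
\[
   \Psi_i u = \Phi_\sigma^x \Phi_\tau^y u \quad\text{on each element $\kk$ with $z_i = T_\kk(\sigma,\tau)$},
\]
and $\Psi_i u = 0$ on the other elements.
Superscripts indicate the variable in which an operator acts, and vector fields are treated componentwise.
Since $\Phi_0 + \Phi_1 = I$, we have $\sum_i \Psi_i = I$.
Each factor commutes with differentiation in the other variable, so Lemma~\ref{lem:1d} shows that $\Psi_i$ is bounded in $H^1(\khat)$ by an absolute constant.

The trace of $\Psi_i u$ is $\Phi_\sigma u(\cdot,\tau)$ on the side $y = \tau$ and is zero on the side $y = 1-\tau$, and likewise with $x$ and $y$ exchanged.
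Because $\Phi_1 = \rho\,\Phi_0\,\rho$, we can write this for every side $e$ of every element as
\begin{equation}
   \label{eq:trace}
   (\Psi_i u)|_e = \Phi_{i,e}(u|_e).
\end{equation}
Here $\Phi_{i,e} = 0$ if $z_i \notin e$, and otherwise $\Phi_{i,e}$ is $\Phi_0$ in the affine parametrization of $e$ that starts at $z_i$.
In particular, $\Phi_{i,e}$ is the same operator for both elements adjacent to $e$.

\begin{lem}
\label{lem:patch}
The operators $\Pi_i = \PP \Psi_i \PP^{-1}$ map $\Vh$ into $\VV_i$, and for $\vv \in \Vh$,
\[
   \sum_{i=1}^K \Pi_i \vv = \vv, \qquad \sum_{i=1}^K \|\Pi_i \vv\|_*^2 \lesssim \|\vv\|_*^2 .
\]
If all elements are affine, then $\jump{\Pi_i \vv} = \Phi_{i,e} \jump{\vv}$ on every edge $e$.
\end{lem}
\begin{proof}
Since $p - 1 \geq 1$, the operator $\Psi_i$ preserves $\QQ_{p,p-1} \times \QQ_{p-1,p}$.
By \eqref{eq:flux} and \eqref{eq:trace}, $(\Pi_i\vv)\cdot\nn = \Phi_{i,e}(\vv\cdot\nn)$ from either side of $e$.
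Normal continuity is therefore preserved, and $\Pi_i\vv \in \VV_i$.
The two displayed properties are inherited from $\Psi_i$, using \eqref{eq:scaling} and the fact that only four terms are nonzero on each element.
On an affine element, $\PP$ is a constant matrix and commutes with $\Psi_i$.
Then $\Pi_i\vv = \Psi_i\vv$, and the last claim follows from \eqref{eq:trace}.
\end{proof}

\subsection{Stable decomposition}

The coarse component is a quasi-interpolant of the familiar Cl\'ement type.

\begin{lem}
\label{lem:coarse}
For every piecewise $H^1$ field $\vv$ there is $\vv_0 \in \VV_0$ with $\jump{\vv_0} = 0$ on all edges and
\[
   \dg{\vv_0} + \|\vv - \vv_0\|_* \lesssim \dg{\vv}.
\]
\end{lem}
\begin{proof}
Let $\mm$ be the piecewise constant field whose value $\mm_\kk$ is the mean of $\vv \circ T_\kk$.
The Poincar\'e inequality on $\khat$ gives $\|\vv - \mm\|_* \lesssim \|\nabla_h\vv\|_0$.
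Let $\delta_e = |\mm^+ - \mm^-|$ be the size of the jump of $\mm$ on $e$.
By the trace inequality in \eqref{eq:scaling},
\[
   \sum_e \delta_e^2 \lesssim \|\vv - \mm\|_*^2 + \sum_e |e|^{-1} \|\jump{\vv}\|_{0,e}^2 \lesssim \dg{\vv}^2 .
\]
Set $\vv_0(z_i) = 0$ at boundary vertices.
At an interior vertex, let $\vv_0(z_i)$ be the value of $\mm$ on any one adjacent element.
Passing from element to element around $z_i$, we find $|\vv_0(z_i) - \mm_\kk| \leq \sum_{e \ni z_i} \delta_e$ for every $\kk \ni z_i$.
A bilinear function is controlled by its four vertex values, so $\|\vv_0 - \mm\|_*^2 \lesssim \sum_e \delta_e^2$.
This bounds $\|\vv - \vv_0\|_*$.
Finally, $\dg{\vv_0} = \|\nabla\vv_0\|_0 \lesssim \|\nabla_h\vv\|_0 + \|\vv - \vv_0\|_*$.
\end{proof}

\begin{thm}[{Cf.~\cite[Theorem 1 and Remark 3]{Pazner}}]
\label{thm:main}
Let $\T$ be as in Section~\ref{sec:discretization}, $p \geq 2$, and $\eta \geq \eta_0$.
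Then $\cond(BA) \lesssim \eta p^2$, independently of $h$.
If all elements are affine, then $\cond(BA) \lesssim 1$, independently of $h$, $p$, and $\eta$.
\end{thm}
\begin{proof}
Given $\vv \in \Vh$, take $\vv_0$ from Lemma~\ref{lem:coarse} and set $\vv_i = \Pi_i(\vv - \vv_0) \in \VV_i$ for $i \geq 1$.
By Lemma~\ref{lem:patch},
\[
   \vv = \sum_{i=0}^K \vv_i,
   \qquad
   \dg{\vv_0}^2 + \sum_{i=1}^K \|\vv_i\|_*^2 \lesssim \dg{\vv}^2 .
\]
By \eqref{eq:crude}, Lemma~\ref{lem:schwarz} applies with $C_0 \lesssim \eta p^2$, and moreover $\sum_i \|\nabla_h\vv_i\|_0^2 \lesssim \dg{\vv}^2$.
If the elements are affine, then $\jump{\vv_i} = \Phi_{i,e}\jump{\vv}$ on $e$ for $i \geq 1$.
Only the two endpoints of $e$ contribute, so Lemma~\ref{lem:1d} gives $\sum_i \|\jump{\vv_i}\|_{0,e}^2 \lesssim \|\jump{\vv}\|_{0,e}^2$.
Multiplying by $\alpha$ and summing over the edges, we obtain $C_0 \lesssim 1$.
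\end{proof}

\begin{rem}[Comparison with nodal interpolation]
The decomposition in \cite{Pazner} uses nodal interpolation for both the coarse and the local components.
We use element means for the former because vertex values are not bounded in $H^1(\khat)$ uniformly in $p$.
We use $\Psi_i$ for the latter because Raviart--Thomas interpolation employs different nodes for the two components, and so need not commute with $J$ even when $J$ is constant.
\end{rem}

\section{Gauss--Lobatto interpolation and further estimates}
\label{sec:lobatto}

\subsection{Interpolation of rational functions}

Let $\xi_j$ and $\omega_j > 0$ be the nodes and weights of the $p$-point Gauss--Lobatto rule on $[0,1]$.
Let $\II$ be interpolation onto $\QQ_{p-1}$ at these nodes, and let $|u|_\omega^2 = \sum_j \omega_j u(\xi_j)^2$.
We use the following textbook facts \cite{CHQZ}.
The nodes are symmetric and include the endpoints, where the weight is $1/(p(p-1))$.
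The rule is exact on $\QQ_{2p-3}$, and $\|u\|_0 \leq |u|_\omega$ for $u \in \QQ_{p-1}$.
A polynomial in $\QQ_p$ that vanishes at all nodes has derivative orthogonal to $\QQ_{p-2}$.

For $g = 1$, the next estimates are classical \cite{BM,Pavarino}.
The orthogonality argument in (ii) adapts the one in \cite[Section 4]{Pazner}.

\begin{lem}
\label{lem:lobatto}
Let $u = f/g$ on $[0,1]$, where $g$ is continuous and $g \approx 1$.
\begin{enumerate}
\item[(i)] If $f \in \QQ_{p+1}$, then $\|\II u\|_0 \leq |u|_\omega \lesssim \|u\|_0$.
\item[(ii)] If $f \in \QQ_p$ and $g \in \QQ_1$, then $\|\II u\|_1 \lesssim \|u\|_1$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), it suffices to show $|f|_\omega \lesssim \|f\|_0$.
The two norms agree on $\QQ_{p-2}$, so we need only bound $|L_k|_\omega$ for $k = p-1, p, p+1$, where $L_k$ are the orthonormal Legendre polynomials on $[0,1]$.
They satisfy $(2x-1)L_k = \beta_{k+1}L_{k+1} + \beta_k L_{k-1}$, with the last term absent for $k=0$ and $\beta_k = k/\sqrt{4k^2-1} \in [\frac12,1]$ for $k \geq 1$.
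Hence $|L_{k+1}|_\omega \leq 2(|L_k|_\omega + |L_{k-1}|_\omega)$, with $L_{-1} = 0$.
Three applications of this inequality give the bound.

For (ii), let $w = \II u$.
The polynomial $g(w-u) = gw - f \in \QQ_p$ vanishes at the nodes, so its derivative is orthogonal to $w'$.
That is,
\[
   \int_0^1 g\,(w')^2\,dx = \int_0^1 \big( g u' - g'(w-u) \big) w'\,dx .
\]
Since $g$ is affine, $|g'| \lesssim 1$.
Thus $\|w'\|_0 \lesssim \|u'\|_0 + \|w-u\|_0$, and (i) completes the proof.
\end{proof}

\begin{lem}
\label{lem:polynomial-part}
For $\vv \in \Vh$, let $\ww = \II^x\II^y\vv$ be the elementwise interpolant of its Cartesian components.
Then $\ww \in \Vh$ and $\|\ww\|_* \lesssim \|\vv\|_*$.
On every edge, $\ww\cdot\nn = \vv\cdot\nn$ and $\|\jump{\ww}\|_{0,e} \lesssim \|\jump{\vv}\|_{0,e}$.
\end{lem}
\begin{proof}
By \eqref{eq:inclusions}, a component of $\vv$ on $\kk$ has the form $u = f/g$, with $f \in \QQ_{p,p}$ and $g = h_\kk^{-2}\det J \in \QQ_{1,1}$.
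Its interpolant $w$ satisfies
\[
   \|w\|_{0,\khat}^2 + \|\partial_x w\|_{0,\khat}^2
   \leq \sum_j \omega_j \|\II u(\cdot,\xi_j)\|_1^2
   \lesssim \sum_j \omega_j \|u(\cdot,\xi_j)\|_1^2
   \lesssim \|u\|_{1,\khat}^2 .
\]
The second step is Lemma~\ref{lem:lobatto}(ii).
The third is Lemma~\ref{lem:lobatto}(i) in the variable $y$, applied to $u$ and to $\partial_x u = (g\,\partial_x f - f\,\partial_x g)/g^2$.
Exchanging $x$ and $y$ bounds $\partial_y w$.

On an edge, each trace of $\ww$ is the interpolant of the corresponding trace of $\vv$.
The normal component lies in $\QQ_{p-1}$ by \eqref{eq:flux}, and is reproduced.
With \eqref{eq:inclusions}, this gives $\ww \in \Vh$.
The components of $\vv^+ - \vv^-$ have the form $(f^+g^- - f^-g^+)/(g^+g^-)$, where $f^- = 0$ and $g^- = 1$ on $\partial\Omega$.
The numerator lies in $\QQ_{p+1}$, so Lemma~\ref{lem:lobatto}(i) bounds the jump.
\end{proof}

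\subsection{Non-affine elements}

Lemma~\ref{lem:polynomial-part} splits a field into a polynomial part and a part with zero normal trace.
Each can be localized with control of its jumps.

\begin{thm}
\label{thm:general}
Let $\T$ be as in Section~\ref{sec:discretization}, $p \geq 2$, and $\eta \geq \eta_0$.
Then $\cond(BA) \lesssim 1$, whether or not the elements are affine.
\end{thm}
\begin{proof}
Given $\vv \in \Vh$, take $\vv_0$ from Lemma~\ref{lem:coarse} and write $\vv - \vv_0 = \ww + \bb$ with $\ww = \II^x\II^y(\vv - \vv_0)$.
By Lemma~\ref{lem:polynomial-part}, $\bb$ has zero normal trace on all edges, and
\begin{equation}
   \label{eq:split}
   \|\ww\|_* + \|\bb\|_* \lesssim \dg{\vv},
   \qquad
   \|\jump{\ww}\|_{0,e} + \|\jump{\bb}\|_{0,e} \lesssim \|\jump{\vv}\|_{0,e}.
\end{equation}
The field $\Psi_i\ww$ lies elementwise in $[\QQ_{p-1,p-1}]^2$.
By \eqref{eq:inclusions} and \eqref{eq:trace}, it belongs to $\VV_i$ and has jump $\Phi_{i,e}\jump{\ww}$.

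Let $(\hat b_1, \hat b_2) = \PP^{-1}\bb$.
On each element with $z_i = T_\kk(\sigma,\tau)$, set
\[
   \bb_i = \tfrac12\, \PP\big( \Phi_\tau^y \hat b_1,\ \Phi_\sigma^x \hat b_2 \big) \in \VV(\kk),
\]
and set $\bb_i = 0$ elsewhere.
Then $\sum_i \bb_i = \bb$ and $\sum_i \|\bb_i\|_*^2 \lesssim \|\bb\|_*^2$.
On the sides $y = 0$ and $y = 1$, \eqref{eq:flux} gives $\hat b_2 = 0$, and hence $\Phi_\sigma^x \hat b_2 = 0$.
Therefore $\bb_i = \bb/2$ on $y = \tau$, and $\bb_i = 0$ on $y = 1-\tau$.
The other two sides are treated in the same way.
It follows that $\bb_i \in \VV_i$, and that $\jump{\bb_i}$ equals $\frac12\jump{\bb}$ on edges containing $z_i$ and vanishes on all others.

Set $\vv_i = \Psi_i\ww + \bb_i$ for $i \geq 1$, so that $\vv = \sum_{i=0}^K \vv_i$.
By \eqref{eq:split}, $\sum_{i \geq 1} \|\vv_i\|_*^2 \lesssim \dg{\vv}^2$ and $\sum_{i \geq 1} \|\jump{\vv_i}\|_{0,e}^2 \lesssim \|\jump{\vv}\|_{0,e}^2$.
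Lemma~\ref{lem:schwarz} thus applies with $C_0 \lesssim 1$.
\end{proof}

\subsection{Fictitious and auxiliary space preconditioning}

Lemma~\ref{lem:coarse} also yields the $h$-independence of the other two preconditioners of \cite{Pazner}.
Let $\Wh$, $\WW_0$, and $\Vhat$ be the fully discontinuous spaces with local spaces $[\QQ_{p,p}]^2$, $[\QQ_{p-1,p-1}]^2$, and $\VV(\kk)$, respectively.
Lemma~\ref{lem:coercive} applies to all three.
Let $\widehat N$ interpolate the first component of a reference field on the $(p+1) \times p$ Gauss--Lobatto grid, and the second on the $p \times (p+1)$ grid.
These point values of $\PP^{-1}\vv$ are the degrees of freedom of $\vv$.
Let $\Qhat : \Vhat \to \Vh$ average the two normal fluxes at each node of each interior edge, leaving the other degrees of freedom unchanged.
Set
\[
   N = \PP \widehat N \PP^{-1} : \Wh \to \Vhat, \qquad R = \Qhat N : \Wh \to \Vh .
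\]
Grouping the nodal expansion of $\vv \in \Vh$ by vertices, open edges, and open elements $E$ gives $\vv = \sum_E \vv_E$.
The block Jacobi operator $D$ is defined by $\|\vv\|_D^2 = \sum_E \|\vv_E\|_a^2$, where $\|\vv\|_a^2 = a(\vv,\vv)$.

The two preconditioners are $B_{\mathrm{fic}} = R\widetilde A^{-1}R^T$ and $B_{\mathrm{aux}} = D^{-1} + R_0\widetilde A_0^{-1}R_0^T$.
Here $\widetilde A$ and $\widetilde A_0$ represent $a$ on $\Wh$ and $\WW_0$, and $R_0 = R|_{\WW_0}$.
Consider the best constants such that, for all $\vv \in \Vh$, $\ww \in \Wh$, and $\uu \in \WW_0$,
\begin{gather*}
   \|R\ww\|_a^2 \leq c_R \|\ww\|_a^2,
   \qquad
   \inf_{\bm q \in \Wh,\ R\bm q = \vv} \|\bm q\|_a^2 \leq c_S \|\vv\|_a^2, \\
   \|R\uu\|_a \leq c_\Pi \|\uu\|_a,
   \qquad
   \|\vv\|_a \leq c_D \|\vv\|_D,
   \qquad
   \inf_{\bm q \in \WW_0} \big( \|\bm q\|_a^2 + \|\vv - R\bm q\|_D^2 \big) \leq c_0^2 \|\vv\|_a^2 .
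\end{gather*}
The abstract theory \cite{Nep,Xu} gives $\cond(B_{\mathrm{fic}}A) \leq c_R c_S$ and $\cond(B_{\mathrm{aux}}A) \leq c_0^2(c_D^2 + c_\Pi^2)$.

\begin{thm}[{Cf.~\cite[Theorems 2 and 3]{Pazner}}]
\label{thm:other}
Let $\T$ be as in Section~\ref{sec:discretization}, $p \geq 2$, and $\eta \geq \eta_0$.
Then $c_R$, $c_S$, and $c_0$ are bounded in terms of $\gamma$, $p$, and $\eta$ alone, and $c_\Pi, c_D \lesssim 1$.
If all elements are affine, then $c_S \leq 1$.
If $\T$ is an affine image of a Cartesian grid, then also $c_R \lesssim 1$.
\end{thm}
\begin{proof}
For $\vv \in \Vh$, the field $S\vv = J\widehat N(J^{-1}\vv)$ lies in $\Wh$ and has the same degrees of freedom as $\vv$, so $RS = I$.
By \eqref{eq:scaling} and equivalence of norms on $\QQ_{p+1,p+1}$, the degrees of freedom on $\kk$ of a field $\ww$ in $\Wh$ or $\Vh$ are bounded by $C(p) h_\kk \|\ww\|_{*,\kk}$.
Each nodal basis function $\bm\theta$ satisfies $\|\bm\theta\|_{*,\kk} + \|S\bm\theta\|_{*,\kk} \leq C(p) h_\kk^{-1}$.
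With \eqref{eq:crude}, we obtain
\[
   \|R\ww\|_a \leq C(p,\eta)\|\ww\|_*,
   \qquad
   \|S\vv\|_a + \|\vv\|_D \leq C(p,\eta)\|\vv\|_* .
\]
Let $\ww_0$ and $\vv_0$ be the coarse fields given by Lemma~\ref{lem:coarse}.
Since $R$ is the identity on $\VV_0 \subseteq \WW_0 \cap \Vh$, the bounds on $c_R$, $c_S$, and $c_0$ follow, in that order, from
\[
   R\ww = \ww_0 + R(\ww - \ww_0),
   \qquad
   \vv = R\big(\vv_0 + S(\vv - \vv_0)\big),
   \qquad
   \vv - R\vv_0 = \vv - \vv_0 .
\]

The remaining arguments are essentially those of \cite{Pazner}.
Finite overlap gives $c_D \lesssim 1$, as in Lemma~\ref{lem:schwarz}.
On affine meshes, $\Vh \subseteq \Wh$ and $R\vv = \vv$, so $c_S \leq 1$.

Next let $\vv \in \Vhat$ and $\rr = \vv - \Qhat\vv$.
On $\kk$, the field $\hat\rr = \PP^{-1}\rr$ has one term for each interior side $e$.
For the side $x = 0$ this term is $(\ell(x)q(y), 0)$, where $q = \pm\frac12|e|(\vv^+ - \vv^-)\cdot\nn$ and $\ell \in \QQ_p$ is the Lagrange polynomial of the node $0$.
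The $(p+1)$-point rule gives $\|\ell\|_0^2 \leq p^{-2}$.
Using the polynomial trace inequality and the inverse inequality $|f|_{1,\khat} \lesssim p^2\|f\|_{0,\khat}$ on $\QQ_{p,p}$ \cite{Schwab}, we find
\[
   \dg{\rr}^2
   \lesssim \eta p^4 \sum_\kk h_\kk^{-2}\|\hat\rr\|_{0,\khat}^2
   \lesssim \eta p^2 \sum_e |e|^{-1}\|\jump{\vv}\|_{0,e}^2
   \lesssim \dg{\vv}^2 .
\]
Thus $\dg{\Qhat\vv} \lesssim \dg{\vv}$.
By \eqref{eq:inclusions}, $R = \Qhat$ on $\WW_0$, and so $c_\Pi \lesssim 1$.

Finally, on an affine image of a Cartesian grid, the edges have two fixed unit directions $\bm t_1$ and $\bm t_2$.
Label the reference coordinates so that $J_k$ is parallel to $\bm t_k$.
For $\ww = w_1\bm t_1 + w_2\bm t_2 \in \Wh$ we then have $N\ww = (\II^y w_1)\bm t_1 + (\II^x w_2)\bm t_2$.
On each edge, the jump of each $w_k$ is either unchanged or interpolated, so Lemma~\ref{lem:lobatto}(i) bounds the jumps of $N\ww$ by those of $\ww$.
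Lemma~\ref{lem:lobatto} also gives $\|N\ww\|_{*,\kk} \lesssim \|\ww\|_{*,\kk}$.
Since $N$ reproduces constants, the Poincar\'e inequality yields $\|\nabla_h N\ww\|_0 \lesssim \|\nabla_h\ww\|_0$.
Hence $\dg{R\ww} \lesssim \dg{N\ww} \lesssim \dg{\ww}$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The vertex patch bound of \cite{Pazner} follows from the explicit decomposition $\vv = \vv_0 + \sum_i \Pi_i(\vv - \vv_0)$, whose definition involves neither $p$ nor $\eta$.
On affine meshes, the jump of each local component is a bounded linear image of the jump of $\vv$ on the same edge, so the size of the penalty plays no role.
One additional splitting extends the uniform bound to all conforming, shape-regular meshes of straight-sided quadrilaterals.
This agrees with the iteration counts reported in \cite[Section 5]{Pazner}.
Curved elements, hanging nodes, and three-dimensional meshes have not been treated here.

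\end{document}
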